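# Dimension-Free Rigidity of Ordinal Similarity, with a Sharp Width Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordinal scores compare two representations by counting the distance comparisons on which they agree. However, the classical theorems that give these scores a geometric meaning require exact agreement in a fixed, common dimension. We prove a stability theorem without these restrictions. Let $X\in\mathbb R^d$ satisfy a log-Sobolev inequality, and let $Y\in\mathbb R^D$ be an arbitrary representation of the same inputs, with $D=O(d)$. If the Triplet or Quadruplet Similarity Index is at least $1-\varepsilon$, then squared distances are nearly affinely related on most pairs, and an orthogonal projection of $Y$ is nearly a similar copy of $X$ on most inputs. All errors are polynomial in $\varepsilon+1/d$, and $Y$ needs no moments, boundedness or continuity. The width condition is sharp: if $D/d\to\infty$, however slowly, both indices can tend to one although no affine map recovers $X$ from $Y$.

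## 1 Introduction

A similarity score is useful when its value says something about the representations behind it. Soares et al. (2026) proposed the Triplet and Quadruplet Similarity Indices (TSI and QSI), which measure the probability that a random distance comparison has the same outcome in two representations. They showed that these scores resist outliers and are cheap to estimate. For geometric meaning, they appeal to the uniqueness of ordinal embedding: a map preserving all comparisons is a similarity transformation (Kleindessner & von Luxburg, 2014).

That theorem leaves three gaps. *(i)* **Inexact agreement:** a measured score is below one, and the violated comparisons may be located anywhere. *(ii)* **High dimension:** the classical error bounds have constants that depend on the dimension. *(iii)* **Unmatched spaces:** the second representation may be wider than the first, and may contain outliers of any size.

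We close these gaps when one of the two representations is concentrated, and determine how wide the other may be. Our contributions are:

- **Dimension-Free Rigidity (Section 4.1):** A score near one forces affinely related squared distances and an approximately isometric linear map between the representations (Theorem 1).
- **Interpretation and Certification (Section 4.2):** TSI, QSI and affine agreement of squared distances become equivalent. The linear map can be certified with a number of comparisons independent of the dimensions (Corollaries 1 and 2).
- **Sharp Width Threshold (Section 4.3):** Ordinal agreement forces linear recoverability exactly when $D/d$ stays bounded (Theorem 2 and Corollary 3).
- **Control of Arbitrary Outliers (Section 4.4):** An averaging lemma turns bounds in probability into second-moment bounds, using only finite dimension (Lemma 1).

## 2 Related Work

**Ordinal Embedding.** Following Shepard (1966), Kleindessner & von Luxburg (2014) proved uniqueness in the large-sample limit. Arias-Castro (2017) and Ellenberg & Jain (2019) obtained rates in fixed dimension. Arias-Castro, Berenfeld & Kane (2023) developed the continuum theory and remarked on the difficulty of extending it to erroneous comparisons. Coda & Arias-Castro (2026) treated the sphere. These results assume exact comparisons. Jain, Jamieson & Nowak (2016) allow errors, and recover the embedding under a known noise model. We assume no noise model.

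**Representation Alignment.** Neighborhood scores are the main evidence for convergence of representations (Huh et al., 2024), while stitching asks for a linear map between them (Bansal et al., 2021). Insulla et al. (2025) bound stitching error through kernel alignment, which depends on second moments. Shi et al. (2026) order alignment criteria by strength. Anchor-wise rankings lie below the global order of distances, which lies below squared distances modulo affine maps. They also show that a full-rank, order-preserving distortion can make centered kernel alignment (CKA) small. Corollary 1 gives a regime where these three levels coincide.

**Sources of the Techniques.** Lemma 1 uses dependent random choice (Fox & Sudakov, 2011) and a Gaussian averaging step in the spirit of Nikishin–Maurey factorization. Related questions about zero rectangles in low-rank matrices appear in Lovett (2016) and Hunter et al. (2024). Lemma 2 adapts known ideas: linearization of inner-product kernels (Cheng & Singer, 2013), second-order Poincaré inequalities (Bobkov et al., 2020), and normal approximation of inner products (Jiang et al., 2020). One counterexample uses product quantization (Jégou et al., 2011).

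## 3 Background & Notation

Let $(X,Y)\in\mathbb R^d\times\mathbb R^D$ be two representations of a random input. Primes and subscripts denote independent copies of the pair, and $|\cdot|$ is the Euclidean norm. The population scores are

$$\mathrm{TSI}=\mathbb P\big[\operatorname{sign}(|X_0-X_1|-|X_0-X_2|)=\operatorname{sign}(|Y_0-Y_1|-|Y_0-Y_2|)\big],$$

$$\mathrm{QSI}=\mathbb P\big[\operatorname{sign}(|X_0-X_1|-|X_2-X_3|)=\operatorname{sign}(|Y_0-Y_1|-|Y_2-Y_3|)\big].$$

**Definition 1 (Regular Representation).** $X$ is *$\tau$-regular* if $\mathbb E|X-\mathbb EX|^2=d$ and $\operatorname{Ent}f(X)^2\le2\tau\,\mathbb E|\nabla f(X)|^2$ for all smooth $f$.

The first condition fixes the scale. Examples include the sphere of radius $\sqrt d$ and Gaussians whose largest variance is at most $\tau$ times their average variance. Every $\sqrt\tau$-Lipschitz image of a standard Gaussian with total variance $d$ is also $\tau$-regular. Such images are an established model for deep features (Seddik et al., 2020).

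A *partial isometry* is an orthogonal projection followed by a linear isometry of its range.

## 4 Rigidity of Ordinal Similarity

### 4.1 From Comparisons to Geometry

**Theorem 1 (Dimension-Free Ordinal Rigidity).** *For every $\tau$ there are constants $\kappa,C$ with the following property. Let $X$ be $\tau$-regular, let $Y$ be arbitrary, and let $0<\delta\le1/2$. Suppose that*

$$D\le d/\delta,\qquad 1-\max(\mathrm{TSI},\mathrm{QSI})+1/d\le\delta^\kappa .$$

*Then there are $a>0$, $b\in\mathbb R$, $v\in\mathbb R^d$ and a partial isometry $U:\mathbb R^D\to\mathbb R^d$ such that*

$$\mathbb P\Big(\big|\,a^2|Y-Y'|^2+b-|X-X'|^2\big|>\delta\sqrt d\Big)\le\delta, \tag{1}$$

$$\mathbb P\big(|aUY+v-X|>\delta\sqrt d\big)\le\delta. \tag{2}$$

*Conversely, for $\tau$-regular $X$ and any $d,D,\delta$, condition (1) implies that both indices are at least $1-C(\delta+d^{-1/40})$.*

The proof is in Appendix B. The squared distance $|X-X'|^2$ has mean $2d$ and fluctuations of order $\sqrt d$, so (1) has relative error $\delta$ at the scale of these fluctuations. Triplets alone would permit a different monotone distortion at every anchor. The theorem shows that limited width forces all these distortions to be nearly the same affine function. By (2), $X$ can then be read off from $Y$ by projecting, rotating, rescaling and translating.

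### 4.2 Interpretation and Certification

The two directions of Theorem 1 immediately give the following.

**Corollary 1 (Equivalence of Alignment Criteria).** *Let $d\to\infty$ with $\tau$ and $D/d$ bounded. The conditions $\mathrm{TSI}\to1$, $\mathrm{QSI}\to1$, and (1) with $\delta\to0$ are equivalent. Each implies (2) with $\delta\to0$.*

Combining Theorem 1 with Hoeffding's inequality gives a test.

**Corollary 2 (Dimension-Free Certification).** *Let $X$ be $\tau$-regular, with $D\le d/\delta$ and $d\ge2\delta^{-\kappa}$. Draw $\lceil8\delta^{-2\kappa}\log(1/\alpha)\rceil$ independent triplets, and accept if at most a fraction $\delta^\kappa/4$ disagree. If no $a,b,v,U$ satisfy (1) and (2), the test accepts with probability at most $\alpha$.*

### 4.3 The Width Threshold

**Theorem 2 (Failure of Rigidity at Large Width).** *There is an absolute constant $\delta_0>0$ such that:*

*(a) For every $\varepsilon>0$ there is $K$ with the following property. For all large $d$ and $X\sim N(0,I_d)$, some $Y\in\mathbb R^{Kd}$ has $\mathrm{TSI},\mathrm{QSI}\ge1-\varepsilon$, while $\mathbb P(|LY+v-X|>\delta_0\sqrt d)>\delta_0$ for every linear map $L$ and every $v$.*

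*(b) For all large even $K$, all large $d$, and $X$ uniform on the sphere of radius $\sqrt d$, some $Y\in\mathbb R^{Kd}$ has $\mathrm{TSI},\mathrm{QSI}\ge1-8/K$, while (1) and (2) cannot both hold with $\delta=\delta_0$.*

The proof is in Appendix C. Theorem 1 and part (b) show that the score deficit which certifies accuracy $\delta_0$ at width ratio $K$ lies between $K^{-O(1)}$ and $8/K$. Polynomial dependence on the width ratio is therefore necessary. Theorem 1 and part (a) give a dichotomy.

**Corollary 3 (Sharp Width Threshold).** *Let $X\sim N(0,I_d)$ and $D=D(d)\ge d$. The following are equivalent:*

1. *$D/d$ is bounded.*
2. *Whenever $Y\in\mathbb R^D$ has $\mathrm{TSI}\to1$ as $d\to\infty$, there are affine maps $F_d$ with $|F_d(Y)-X|/\sqrt d\to0$ in probability.*

### 4.4 Control of Arbitrary Outliers

The squared $Y$-distances from all anchors lie in one function space of dimension at most $D+2$. In contrast, nonlinear functions of $X$-distances spread over many more than $d$ dimensions. This suggests a rank argument. However, rank arguments use second moments, and an ordinal score says nothing about the size of exceptional distances. Truncating them destroys low rank. The next lemma resolves this difficulty.

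**Lemma 1 (Averaging under Truncation).** *Let $V$ be a space of measurable functions of dimension at most $r$, where $r\ge1$, on a probability space with measure $\mu$. Let $(g_\theta)$ be a measurable family in $V$ indexed by a probability space $(\Theta,\nu)$. Let $0<\beta\le1/2$ and $0<\eta\le\beta^2$. Suppose $\int\min(g_\theta^2,1/\eta)\,d\mu\le1$ for every $\theta$. Then some $\Theta'\subseteq\Theta$ satisfies*

$$\nu(\Theta')\ge\tfrac15e^{-4\eta r/\beta^2},\qquad \int\min\big(\mathbb E[g_\theta^2\mid\Theta'],\,1/\beta\big)\,d\mu\le C_0,$$

*where $C_0\ge1$ is an absolute constant.*

The anchors in $\Theta'$ thus share a single set of outliers, off which their mean square is bounded. The set $\Theta'$ may be exponentially small. When $\eta r/\beta^2\ll d$, concentration still makes it representative of $X$.

## 5 Illustrative Examples

### 5.1 Why a Projection and an Offset Are Needed

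Let $X$ be standard Gaussian. Form $Y\in\mathbb R^d$ by replacing its last $m$ coordinates with $Re_I\in\mathbb R^m$, where the label $I$ is independent and uniform on $\{1,\dots,m\}$. Pairs with different labels gain the same constant $2R^2$ in squared distance. Both indices are therefore at least $1-2/m-o(1)$ as $d\to\infty$.

For large $R$, the labels carry almost all the variance, and no similarity transformation brings $Y$ close to $X$. The projection in (2) removes these coordinates, and $b$ in (1) absorbs their contribution.

### 5.2 Why the Dimension Must Be Large

Let $X$ be uniform on an interval, and let $Y$ wrap the interval onto a semicircle. Both indices equal one, but (1) fails for small $\delta$. The term $1/d$ cannot simply be deleted.

### 5.3 Failure Modes at Large Width

Theorem 2(b) takes $Y=v_I\otimes X$, where the vectors $v_i$ sum to zero but most pairs of them have inner product one. Ordinal agreement is nearly perfect, yet $X$ and $Y$ are uncorrelated, so linear CKA is zero.

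Theorem 2(a) encodes $X$ sparsely and adds rare large spikes. The code of a typical point misses the spikes of another, so most distances are unaffected. A linear decoder must read many more coordinates than any one code uses, and so meets a spike.

## 6 Conclusion

For a regular representation, near-perfect ordinal agreement with any representation of comparable width certifies an approximately isometric linear map. Comparable width is exactly the range in which this holds.

The result has limits. The exponent $\kappa$ is not optimized, so the theorem gives no numerical guarantee for moderate scores. It concerns population scores, estimated on fresh inputs. Regularity excludes well-separated clusters and strongly spiked covariances. We also leave open whether (1) alone persists at larger widths.

## References

- Arias-Castro, E. Some theory for ordinal embedding. *Bernoulli*, 2017.
- Arias-Castro, E., Berenfeld, C., Kane, D. Theoretical foundations of ordinal multidimensional scaling, including internal and external unfolding. arXiv:2310.00211, 2023.
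- Bansal, Y., Nakkiran, P., Barak, B. Revisiting model stitching to compare neural representations. *NeurIPS*, 2021.
- Bobkov, S., Chistyakov, G., Götze, F. Poincaré inequalities and normal approximation for weighted sums. arXiv:2011.09237, 2020.
- Cheng, X., Singer, A. The spectrum of random inner-product kernel matrices. *Random Matrices Theory Appl.*, 2013.
- Coda, E., Arias-Castro, E. Theoretical foundations of ordinal spherical multidimensional scaling. arXiv:2609.07852, 2026.
- Ellenberg, J., Jain, L. Convergence rates for ordinal embedding. arXiv:1904.12994, 2019.
- Fox, J., Sudakov, B. Dependent random choice. *Random Structures Algorithms*, 2011.
- Hoory, S., Linial, N., Wigderson, A. Expander graphs and their applications. *Bull. AMS*, 2006.
- Huh, M., Cheung, B., Wang, T., Isola, P. The Platonic representation hypothesis. *ICML*, 2024.
- Hunter, Z., Milojević, A., Sudakov, B., Tomon, I. Disjoint pairs in set systems and combinatorics of low rank matrices. arXiv:2411.13510, 2024.
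- Insulla, F., Huang, S., Rosasco, L. Towards a learning theory of representation alignment. arXiv:2502.14047, 2025.
- Jain, L., Jamieson, K., Nowak, R. Finite sample prediction and recovery bounds for ordinal embedding. *NeurIPS*, 2016.
- Jégou, H., Douze, M., Schmid, C. Product quantization for nearest neighbor search. *IEEE TPAMI*, 2011.
- Jiang, H., Lee, Y. T., Vempala, S. A generalized central limit conjecture for convex bodies. *GAFA Seminar Notes*, 2020.
- Kleindessner, M., von Luxburg, U. Uniqueness of ordinal embedding. *COLT*, 2014.
- Ledoux, M. *The Concentration of Measure Phenomenon*. AMS, 2001.
- Lovett, S. Communication is bounded by root of rank. *J. ACM*, 2016.
- Seddik, M., Louart, C., Tamaazousti, M., Couillet, R. Random matrix theory proves that deep learning representations of GAN-data behave as Gaussian mixtures. *ICML*, 2020.
- Shepard, R. Metric structures in ordinal data. *J. Math. Psychology*, 1966.
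- Shi, D., Han, A., Li, X., Thompson, L., Hernández-Lobato, J. M. From Plato to Aristotle: toward a general theory of representation hypotheses. arXiv:2610.20286, 2026.
- Soares, D., Gawade, P., Dittadi, A., Szczurek, E. Scalable and interpretable representation alignment with ordinal similarity. arXiv:2606.16379, 2026.
- Vershynin, R. *High-Dimensional Probability*. Cambridge, 2018.

# Appendix

- Appendix A collects consequences of regularity.
- Appendix B proves Lemma 1 and Theorem 1.
- Appendix C proves Theorem 2.

## A Regular Representations

Assume $\mathbb EX=0$, and let $\mu$ be the law of $z=(x,y)$. Write $\mathbb E_0$ for expectation over an anchor $z_0\sim\mu$. Positive constants $c,C$ depend only on $\tau$ unless stated otherwise. Let $N$ be standard normal, with density $\gamma$ and tail $Q(u)=\mathbb P(N>u)$.

### A.1 Concentration

We use two standard consequences of the log-Sobolev inequality (Ledoux, 2001). The first is the Poincaré inequality $\operatorname{Var}f\le\tau\mathbb E|\nabla f|^2$. The second is the bound $\mathbb Ee^{s(f-\mathbb Ef)}\le e^{\tau s^2\Lambda^2/2}$ for $\Lambda$-Lipschitz $f$. By Jensen's inequality and optimization in $s$, every event $\Theta$ satisfies

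$$\big|\mathbb E[f(X)\mid\Theta]-\mathbb Ef(X)\big|\le\Lambda\sqrt{2\tau\log(1/\mu(\Theta))}. \tag{3}$$

Let $\Sigma=\mathbb EXX^\top$ and $k=\|\Sigma\|_F^2$. Then $\Sigma\preceq\tau I$ and $d\le k\le\tau d$. Also $\|\langle e,X\rangle\|_p\le C\sqrt p\,|e|$, and $\operatorname{Var}(X^\top MX)\le4\tau^2\|M\|_F^2$ for symmetric $M$. Define

$$\ell(z_0,z)=\frac{\langle x_0,x\rangle}{\sqrt k},\qquad q(z)=\frac{d-|x|^2}{2\sqrt k},\qquad T(z_0,z)=\ell+q(z_0)+q(z)=\frac{2d-|x_0-x|^2}{2\sqrt k}.$$

We have $\mathbb Eq^2\le\tau$. Concentration of $|X|$ gives

$$\mu(|q|>u)\le Ce^{-cu^2}\qquad(0\le u\le\sqrt d). \tag{4}$$

By Chebyshev's inequality and pigeonholing, for each $w\le1$ some interval of length $w$ in $[-C,C]$ contains $q$ with probability at least $cw$.

### A.2 The Inner-Product Kernel

**Lemma 2 (Gaussian Behavior of Inner Products).** *Let $\psi$ have derivatives of orders $0,\dots,5$ bounded by $B$. Let $A$ be a fixed measurable set.*

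*(a)* $\mathbb E_0\big|\int_A\psi(\ell)\,d\mu-\mu(A)\mathbb E\psi(N)\big|\le CB/\sqrt d$.

*(b)* $\mathbb E_0\sup_u|\mu(A\cap\{\ell>u\})-\mu(A)Q(u)|\le Cd^{-1/16}$.

*(c) Suppose $\mathbb E\psi(N)=\mathbb E\psi'(N)=0$. For a fixed subspace $W\subseteq L^2(\mu)$ of dimension $r$, with orthogonal projection $P_W$,*

$$\mathbb E_0\|P_W\psi(\ell(z_0,\cdot))\|_2\le CB\big(d^{-1/2}+\sqrt r/d\big).$$

*(d) For $w\ge d^{-1/40}$, we have $\mathbb E_0\sup_I\mu(T(z_0,\cdot)\in I)\le Cw$, where $I$ ranges over intervals of length $w$.*

*Proof.* Put $m_\psi(x_0)=\int\psi(\ell)\,d\mu$, and define a kernel $R_\psi$ by

$$\psi(\ell)=m_\psi(x_0)+m_{\psi'}(x_0)\,\ell+R_\psi. \tag{5}$$

We claim that its first two singular values on $L^2(\mu)$ satisfy

$$s_1\le CB/\sqrt d,\qquad s_2\le CB/d. \tag{6}$$

For $\|u\|_2=1$, let $F(x)=\mathbb E_0[u\,\psi(\ell)]$. Then $\mathbb E_0[uR_\psi]=F-\mathbb EF-\langle\mathbb E\nabla F,x\rangle$. Two applications of the Poincaré inequality bound its $L^2$ norm by $\tau(\mathbb E\|\nabla^2F\|_F^2)^{1/2}$. Moreover,

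$$\nabla^2F=k^{-1}\mathbb E_0\big[u\,(x_0x_0^\top-\Sigma)\psi''(\ell)\big]+k^{-1}\Sigma\,F_2(x),\qquad F_2=\mathbb E_0[u\,\psi''(\ell)].$$

The first term has Frobenius norm at most $2\tau B/k$, by duality and the variance bound for quadratic forms. The second has norm $|F_2|/\sqrt k\le B/\sqrt k$. This bounds $s_1$. The function $F_2$ is $B\sqrt{\tau/k}$-Lipschitz, and it has mean zero when $u\perp m_{\psi''}$. In that case $\|F_2\|_2\le\tau B/\sqrt k$, which bounds $s_2$. Only derivatives up to order three were used.

Next we apply Stein's method. The function

$$f(t)=-\int_0^\infty e^{-s}\,\mathbb E\psi'\big(e^{-s}t+\sqrt{1-e^{-2s}}N\big)\,ds$$

solves $f'(t)-tf(t)=\psi(t)-\mathbb E\psi(N)$, and $\|f^{(j)}\|_\infty\le\|\psi^{(j+1)}\|_\infty$. Let $\sigma^2(x_0)=x_0^\top\Sigma x_0/k$, which has mean $1$ and variance at most $C/d$. By (5),

$$\mathbb E[\ell f(\ell)]-\mathbb Ef'(\ell)=\mathbb E_0[m_{f'}(\sigma^2-1)]+\mathbb E[\ell R_f].$$

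The kernel $\ell$ has operator norm at most $\tau/\sqrt k$ and nuclear norm $d/\sqrt k$. By (6) and von Neumann's trace inequality, the right side is $O(B/\sqrt d)$. Since $m_\psi$ is $CB/\sqrt d$-Lipschitz, we obtain

$$\|m_\psi-\mathbb E\psi(N)\|_2\le CB/\sqrt d. \tag{7}$$

The same bound holds for $\psi'$.

For (a), integrate (5) over $A$, and use (6), (7) and the operator norm of $\ell$.

For (c), apply $P_W$ to (5). The first two terms contribute $O(B/\sqrt d)$ by (7). The last satisfies $\mathbb E_0\|P_WR_\psi\|_2^2\le s_1^2+rs_2^2$.

For (b), apply (a) to smooth cutoffs of width $s$ at the points of $s\mathbb Z\cap[-1/s,1/s]$. By monotonicity, the expected supremum is at most $Cs+Cs^{-7}d^{-1/2}$. Take $s=d^{-1/16}$.

For (d), assume $w\le1$ and discard $\{|q|>w^{-1/2}\}$, which has measure $O(w)$. Split the rest into $O(w^{-3/2})$ sets on which $q$ varies by at most $w$. On each, $T\in I$ confines $\ell$ to an interval of length $2w$. Part (b) gives the bound $Cw+Cw^{-3/2}d^{-1/16}\le Cw$. ∎

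## B Proofs

We use two standard facts about a class of sets of VC dimension $r$ (Vershynin, 2018, Section 8.3). The expected uniform deviation of an empirical measure on $n$ points is $O(\sqrt{r/n})$. The class can also be approximated within measure $\omega$ by a list of $(2/\omega)^{O(r)}$ sets.

### B.1 Averaging under Truncation

The idea is to keep the functions that have no outlier on one random sample.

*Proof of Lemma 1.* Let $\mu_n$ be the empirical measure of $n=\lceil r/\beta^2\rceil$ independent points. The sets $\{|g|>s\}$, for $g\in V$ and $s\ge0$, have VC dimension $O(r)$. Call the sample *accurate* if $|\mu_n-\mu|\le C\beta$ on all these sets. For a suitable absolute $C$, McDiarmid's inequality bounds the probability of an inaccurate sample by $e^{-8n\beta^2}\le e^{-6-2\eta n}$.

Restrict to a subset of $\Theta$, of measure at least $1/2$, on which the coefficients of $g_\theta$ in a fixed basis are bounded. Let $\Theta'$ consist of its elements with $\int g_\theta^2\,d\mu_n\le4$.

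For fixed $\theta$, we have $\mu(g_\theta^2>1/\eta)\le\eta$. The sample avoids this set with probability at least $e^{-2\eta n}$. Conditionally on doing so, $\int g_\theta^2\,d\mu_n$ has mean at most $2$. Markov's inequality gives $\mathbb E\nu(\Theta')\ge\frac14e^{-2\eta n}$. Hence some accurate sample has $\nu(\Theta')\ge\frac15e^{-2\eta n}\ge\frac15e^{-4\eta r/\beta^2}$. Fix that sample.

Put $F=\mathbb E[g_\theta^2\mid\Theta']$. Let $G$ be a centered Gaussian element of $V$ with covariance $\mathbb E[g_\theta\otimes g_\theta\mid\Theta']$, so that $G(z)\sim N(0,F(z))$. Integrating the accuracy bound over level sets gives

$$\int\min(G^2,1/\beta)\,d\mu\le\int G^2\,d\mu_n+C.$$

Take expectations in $G$. The right side is at most $4+C$, and the left side is at least $\mathbb P(|N|\ge1)\int\min(F,1/\beta)\,d\mu$. ∎

### B.2 From Triplets to Affinely Related Distances

We describe the distortion at each anchor by thresholds and bound their growth. We then show that they are nearly affine, and finally compare different anchors.

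**Proposition 1.** *There is $\kappa_3=\kappa_3(\tau)$ such that the following holds whenever $1/\omega$ is an integer that is sufficiently large in terms of $\tau$. If $D\le d/\omega$ and $1-\mathrm{TSI}+1/d\le\omega^{\kappa_3}$, then (1) holds with $\delta=\omega^{1/5}$.*

*Proof.* Put $\rho=(1-\mathrm{TSI}+1/d)^{1/3}$ and $u_i=\lceil\kappa_i\sqrt{\log(1/\omega)}\rceil$ for $i=1,2$. We choose $\kappa_1$, then $\kappa_2\ge4\kappa_1$, then $\kappa_3$, and finally take $\omega$ small. In this proof $C$ may depend on $\kappa_1$ and $\kappa_2$.

A quantity is *negligible* if it is at most $\omega^{-C}\rho^c$, with $c,C$ independent of $\kappa_3$. Since $\kappa_3$ is chosen last, such quantities are smaller than every fixed power of $\omega$ needed below.

Choose $\bar q=O(1)$ so that $J=\{|q-\bar q|\le\omega\}$ has measure at least $c\omega$, and write $\mu_J=\mu(\cdot\mid J)$. By (4), we can choose $\kappa_1$ so that

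$$Q(u_1/2)\le\omega^5,\qquad\mu(|q|+|\bar q|>u_1/2)\le\omega. \tag{8}$$

For an anchor $z_0$, put

$$t(z)=\ell(z_0,z)+q(z)-\bar q,\qquad g(z)=-|y_0-y|^2.$$

These order points by closeness to the anchor in $X$ and in $Y$, respectively. Every such $g$ belongs to $V=\operatorname{span}(1,y_1,\dots,y_D,|y|^2)$, where $y_j$ denotes a coordinate.

**Step 1: Thresholds.** Call an anchor *typical* if two conditions hold. Its conditional triplet disagreement is at most $\rho^2$. The laws of $\ell$ under $\mu$ and under $\mu_J$ are at negligible Kolmogorov distance from that of $N$. By Markov's inequality and Lemma 2(b), the other anchors have negligible measure.

For a typical anchor and $u$ in the grid $\omega\mathbb Z\cap[-u_2,u_2]$, define

$$\varphi(u)=\sup\{v:\mu(t>u,\ g<v)\le\rho\}.$$

This is nondecreasing in $u$, and it is finite because $\mu(t>u)>\rho$. We have $\mu(t>u,\,g<\varphi(u))\le\rho\le\mu(t>u,\,g\le\varphi(u))$. A point of the last set and a point of $\{t\le u,\,g\ge\varphi(u)\}$ form a disagreeing triplet with the anchor. So $\mu(t\le u,\,g\ge\varphi(u))\le\rho$.

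Thus, outside a negligible set $E$ depending on the anchor, every grid point satisfies

$$t>u\iff g\ge\varphi(u). \tag{9}$$

Some point outside $E$ has $|t|<u_1$, so $\varphi(-u_1)<\varphi(u_1)$. Apply an increasing affine map to $g$ and $\varphi$ to arrange

$$\varphi(0)=0,\qquad\varphi(u_1)-\varphi(-u_1)=1.$$

The normalized $g$ still belongs to $V$.

**Step 2: Growth.** We claim that all typical anchors, except a set of measure at most $\omega$, satisfy

$$\varphi(\pm j)^2\le\frac1{\omega\,Q(j+2)}\qquad(j=1,\dots,u_2). \tag{10}$$

Otherwise, one of these inequalities fails on a set $\Theta$ of typical anchors of measure at least $\omega^2$. We treat the sign $+$, as the other is symmetric. Write $Q_j=Q(j+2)$.

By (8) and (9), $\mu_J(|g|>1)\le\omega^4/2$. Apply Lemma 1 to $g/\sqrt2$ under $\mu_J$, with $\eta=\omega^4$ and $\beta=1/(2C_0)$. Let $A\subseteq J$ be the set where the conditional mean square in that lemma is at most $1/\beta$. We obtain $\Theta'\subseteq\Theta$ with

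$$\log\frac1{\mu(\Theta')}\le C\omega^3d,\qquad\mu_J(A)\ge\frac12,\qquad\mathbb E_0\Big[\int_Ag^2\,d\mu_J\,\Big|\,\Theta'\Big]\le C.$$

Choose $p\ge4$, depending only on $\kappa_2$, with $Q(u_2+2)\ge\omega^{p/4}$. Define

$$H(x_0)=\big\|1_A\min\big(1,(\ell-j-1)_+\big)\big\|_{L^p(\mu_J)}.$$

This function is $C\omega^{-1/4}/\sqrt d$-Lipschitz. By Lemma 2(b), at least half of all anchors have $\mu_J(A\cap\{\ell>j+2\})\ge Q_j/4$. Hence $\mathbb E_0H\ge Q_j^{1/p}/4\ge\omega^{1/4}/4$. By (3), conditioning on $\Theta'$ changes this mean by at most $C\omega^{5/4}$. Jensen's inequality gives

$$\mathbb E_0[H^p\mid\Theta']\ge8^{-p}Q_j.$$

On $A\setminus E$, however, $\ell>j+1$ implies $g\ge\varphi(j)$. Since (10) fails on $\Theta'$, Chebyshev's inequality bounds $\mathbb E_0[H^p\mid\Theta']$ by $C\omega Q_j$ plus a negligible term. This is a contradiction for small $\omega$.

**Step 3: Linearity.** We claim that all typical anchors satisfying (10), except a set of measure at most $\omega$, admit an affine function $\lambda$ with

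$$\varphi(u-3\omega)-\omega\le\lambda(u)\le\varphi(u+3\omega)+\omega \tag{11}$$

at all grid points $|u|\le2u_1$. Suppose the exceptions form a set $\Theta$ of measure greater than $\omega$.

Put $\eta=6Q(u_2-1)$. The set $E\cup\{|t|\ge u_2\}$ has $\mu_J$-measure at most $\eta/2$. Split its complement according to $j-1\le|t|<j$. By (9) and (10), the $\mu_J$-integral of $g^2$ over that complement is at most

$$\sum_{j=1}^{u_2}\frac{3Q(j-2)}{\omega\,Q(j+2)}\le\omega^{-1}e^{Cu_2}\le\tfrac12\omega^{-2}.$$

Lemma 1 therefore applies to $\omega g$ with this $\eta$ and $\beta=1/(2C_0)$. It gives new sets $\Theta'\subseteq\Theta$ and $A\subseteq J$ with

$$\log\frac1{\mu(\Theta')}\le\frac{C\eta d}\omega,\qquad\mu(A)\ge c\omega,\qquad\mathbb E_0[\langle g^2\rangle_A\mid\Theta']\le C\omega^{-2}.$$

Here $\langle\cdot\rangle_A$ denotes the average under $\mu(\cdot\mid A)$.

Let $\chi$ be a fixed smooth even probability density supported on $[-1,1]$. For grid points $|u|\le2u_1$, define

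$$\psi_u(s)=\frac{\chi((s-u)/\omega)}{\omega\,\gamma(s)},\qquad\tilde\psi_u=\psi_u-(1-u)\psi_0-u\psi_1.$$

Then $\mathbb E\psi_u(N)=1$ and $\mathbb E\psi_u'(N)=\mathbb E[N\psi_u(N)]=u$. So $\tilde\psi_u$ satisfies the hypothesis of Lemma 2(c).

Below, $C_1$ denotes exponents that may change from line to line but depend **only on $\tau$ and $\kappa_1$**. The derivatives of orders $0,\dots,5$ of all these functions are bounded by $\omega^{-C_1}$.

Let $W=\{1_Af:f\in V\}\cap L^2(\mu)$, and put

$$f_u(x_0)=\|P_W\tilde\psi_u(\ell)\|_2+|\langle\psi_u(\ell)\rangle_A-1|.$$

Each $f_u$ is $\omega^{-C_1}/\sqrt d$-Lipschitz. Its mean is negligible by Lemma 2(a) and (c). By (3), $\mathbb E_0[\sum_uf_u\mid\Theta']\le\omega^{-C_1}\sqrt\eta$. Markov's inequality supplies an anchor in $\Theta'$ with

$$\langle g^2\rangle_A\le C\omega^{-2},\qquad\max_uf_u\le\omega^{-C_1}\sqrt\eta.$$

For this anchor, set $M(u)=\langle g\psi_u(\ell)\rangle_A$ and $\lambda(u)=(1-u)M(0)+uM(1)$. Since $1_Ag\in W$,

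$$|M(u)-\lambda(u)|=|\langle g\tilde\psi_u(\ell)\rangle_A|\le\frac{\|1_Ag\|_2\,f_u}{\mu(A)}\le\omega^{-C_1}\sqrt\eta.$$

Now consider the weighted average

$$M^*(u)=\frac{\langle1_{E^c}\,g\,\psi_u(\ell)\rangle_A}{\langle1_{E^c}\,\psi_u(\ell)\rangle_A}.$$

Its numerator differs negligibly from $M(u)$, by Cauchy–Schwarz. Its denominator is within $\omega^{-C_1}\sqrt\eta$ of $1$, and $|M(u)|\le\omega^{-C_1}$. Since $\eta\le\omega^{\kappa_2^2/4}$, a sufficiently large $\kappa_2$ gives $|M^*(u)-\lambda(u)|\le\omega$.

Every point carrying weight in $M^*(u)$ has $|t-u|\le2\omega$. By (9), $\varphi(u-3\omega)\le M^*(u)\le\varphi(u+3\omega)$. This anchor therefore satisfies (11), contradicting its membership in $\Theta$. The claim follows.

Take any anchor satisfying (11). Evaluating at $\pm(u_1+3\omega)$ shows that the slope $\alpha$ of $\lambda$ is at least $1/(3u_1)$. If $z\notin E$ and $|t|\le u_1$, then (9) and (11), applied near $t$, give

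$$|g-\lambda(t)|\le4\alpha\omega+\omega\le7u_1\omega\,\alpha.$$

Undo the normalization and use (8). There are functions $s>0$ and $o$ such that, with probability $1-O(\omega)$ over $(z_0,z)$,

$$\big|\,|y_0-y|^2+s(z_0)T(z_0,z)-o(z_0)\big|\le\sqrt\omega\,s(z_0). \tag{12}$$

The slack in the error allows rational values, so $s$ and $o$ can be chosen measurable.

**Step 4: A common affine function.** Both $T$ and distance are symmetric. Subtract (12) from its version with the two points exchanged. With probability $1-O(\omega)$,

$$\big|(s(z_0)-s(z))T-(o(z_0)-o(z))\big|\le\sqrt\omega\,(s(z_0)+s(z)). \tag{13}$$

Put $\zeta=\omega^{1/4}$. Call a pair *unbalanced* if $|s(z_0)-s(z)|>\zeta(s(z_0)+s(z))$. For such a pair, (13) gives $|\ell-h|\le\zeta$, where

$$h=\frac{o(z_0)-o(z)}{s(z_0)-s(z)}-q(z_0)-q(z).$$

For an interval $I$, let $S(z_0,I)$ be the set of $z$ for which the pair is unbalanced and $h\in I$. These sets are defined by boundedly many quadratic inequalities in $(s(z),o(z),q(z))$, so they have bounded VC dimension. Approximate them within measure $\omega$ by a fixed list of $\omega^{-C}$ sets, and apply Lemma 2(b) to each set on the list. For all but a negligible set of anchors, every $I$ of length $\zeta$ satisfies

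$$\mu\big(S(z_0,I)\cap\{\operatorname{dist}(\ell,I)\le\zeta\}\big)\le3\zeta\,\mu(S(z_0,I))+C\omega.$$

Sum over $O(u_1/\zeta)$ disjoint intervals covering $[-u_1,u_1]$, and use (8) for the remaining values of $\ell$. A pair is thus unbalanced with probability $O(\zeta)$.

By Fubini's theorem, there is $z_*$ such that, for all $z$ outside a set of measure $O(\zeta)$, the pair $(z_*,z)$ is balanced, satisfies (13), and has $|T|\le2u_1$. For these $z$,

$$|s(z)-s(z_*)|\le C\zeta s(z_*),\qquad|o(z)-o(z_*)|\le C\zeta u_1s(z_*).$$

Substituting into (12), with probability $1-O(\zeta)$ we have

$$\big|\,|y_0-y|^2/s(z_*)+T-o(z_*)/s(z_*)\big|\le C\zeta u_1.$$

Multiplying by $2\sqrt k$ gives (1) with $a^2=2\sqrt k/s(z_*)$ and $\delta=\omega^{1/5}$. ∎

### B.3 From Distances to a Partial Isometry

We build many linear decoders, each from anchors on which the earlier decoders work. A rank bound then forces one of them to be nearly a partial isometry.

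**Proposition 2.** *Let $m$ be a sufficiently large integer, with $D\le md$ and $d\ge m^2$. If (1) holds with $\delta=m^{-20}$, then (2) holds with the same $a$ and $\delta=Cm^{-1/4}$.*

*Proof.* Put $\sigma=m^{-20}$. Replace $(X,Y)$ by $(X-X',\,a(Y-Y'))/\sqrt2$. The first component remains $\tau$-regular, by tensorization. Define

$$e(z_0,z)=\langle y_0,y\rangle-\langle x_0,x\rangle.$$

Polarization and (1) give $|e|\le\sigma\sqrt d$ with probability at least $1-4\sigma$. Call an anchor *good* if $\mu(|e(z_0,\cdot)|>\sigma\sqrt d)\le\sqrt\sigma$. Good anchors have measure at least $1-4\sqrt\sigma$. For them, $e(z_0,\cdot)/(\sigma\sqrt{2d})$ satisfies the hypothesis of Lemma 1 with $r=D+d$, $\eta=2\sqrt\sigma$ and $\beta=m^{-3}$.

For $i=1,\dots,m^2$, apply that lemma to the good anchors in $A_1\cap\dots\cap A_{i-1}$, restricted to a sufficiently large bounded set. This gives a set $\Theta_i$ of anchors, with conditional law $\nu_i$, and a set $A_i$ such that

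$$\log\frac1{\mu(\Theta_i)}\le\frac dm,\qquad\mu(A_i^c)\le\frac{C_0}{m^3},\qquad\mathbb E_{\nu_i}e(z_0,z)^2\le2\sigma^2m^3d\quad(z\in A_i).$$

The middle bound ensures that the available anchors have measure at least $1/2$ at every step.

Let $S_i=\mathbb E_{\nu_i}x_0x_0^\top$. Let $\Pi_i$ project onto its eigenspaces with eigenvalue at least $1/m$. Let $S_i^+$ be the inverse of $S_i$ on that range and zero on its complement. Put $w_i=S_i^+x_0$. Then $\mathbb E_{\nu_i}w_ix_0^\top=\Pi_i$ and $\mathbb E_{\nu_i}w_iw_i^\top\preceq mI$. Consequently, for every vector-valued $f$,

$$\|\mathbb E_{\nu_i}w_if^\top\|_F^2\le m\,\mathbb E_{\nu_i}|f|^2. \tag{14}$$

Define $L_i=\mathbb E_{\nu_i}w_iy_0^\top$. Since $L_iy-\Pi_ix=\mathbb E_{\nu_i}[w_i\,e(z_0,z)]$,

$$|L_iy-\Pi_ix|^2\le2\sigma^2m^4d\qquad(z\in A_i). \tag{15}$$

For $i<j$, the measure $\nu_j$ is carried by $A_i$. Hence (14) and (15) give

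$$\|L_jL_i^\top-\Pi_j\Pi_i\|_F^2=\big\|\mathbb E_{\nu_j}w_j(L_iy_0-\Pi_ix_0)^\top\big\|_F^2\le2\sigma^2m^5d.$$

The block matrix $(L_jL_i^\top-\Pi_j\Pi_i)_{j,i}$ has rank at most $D+d\le2md$. Its off-diagonal part has squared Frobenius norm at most $2\sigma^2m^9d$. By the Eckart–Young theorem, its block-diagonal part has at most $2md+2\sigma^2m^{11}d\le3md$ singular values above $1/m$. Some block $L_iL_i^\top-\Pi_i$ therefore has at most $3d/m$ of them. Fix this $i$.

Let $P$ be the spectral projection of $L_iL_i^\top$ for $[1-1/m,1+1/m]$. Since $L_i=\Pi_iL_i$, we have $P\preceq\Pi_i$ and $\operatorname{rank}(\Pi_i-P)\le3d/m$. Let $G$ equal $(L_iL_i^\top)^{-1/2}$ on the range of $P$ and zero on its complement. Then $U=GL_i$ satisfies $UU^\top=P$, so it is a partial isometry. Moreover,

$$Uy-x=G(L_iy-\Pi_ix)+(G-P)x-(\Pi_i-P)x-(I-\Pi_i)x.$$

On $A_i$, the first term is controlled by (15). The second has mean norm at most $\sqrt d/m$, and the third at most $\sqrt{3\tau d/m}$. The last has mean norm at most $\sqrt{d/m}$ under $\nu_i$, and therefore at most $C\sqrt{d/m}$ under $\mu$, by (3).

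Markov's inequality gives $|Uy-x|\le Cm^{-1/4}\sqrt d$ with probability at least $1-Cm^{-1/4}$. Fixing a suitable value of the copy $(X',Y')$ yields (2) for the original pair. ∎

### B.4 Quadruplets and Completion of Theorem 1

**Lemma 3 (QSI Controls TSI).** *For small $w$, if $1-\mathrm{QSI}+1/d\le w^{80}$, then $1-\mathrm{TSI}\le w^c$.*

*Proof.* Put $R=\sqrt{\log(1/w)}$. By (4) and Lemma 2(b), $\mathbb P(|T|>R)\le w^c$.

Every open interval $I\subseteq[-R,R]$ of length $w$ has $\mathbb P(T\in I)\ge w^4$. To see this, restrict both $q(z_0)$ and $q(z)$ to an interval in $[-C,C]$ of length $w/4$ and mass at least $cw$. Lemma 2(b) then gives the lower bound $cw^3\gamma(R+C)-Cd^{-1/16}\ge w^4$.

Call a pair of points *reliable* if its comparison with an independent pair disagrees with probability at most $w^5$. Unreliable pairs have measure at most $w^{75}$. Take two reliable pairs whose values of $T$ lie in $[-R,R]$ and differ by more than $w$. Some third pair has an intermediate value of $T$ and agrees with both. By transitivity, the two reliable pairs are ordered identically in $X$ and $Y$.

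Apply this to the two pairs in a random triplet. By Lemma 2(d), their values of $T$ are within $w$ with probability $O(w)$. Decreasing $c$ absorbs the constants. ∎

*Proof of Theorem 1.* Take $m=\lceil(C/\delta)^4\rceil$ with $C$ large, and $\omega=m^{-100}$. For sufficiently large $\kappa(\tau)$, the hypothesis gives $d\ge m^2$ and $1-\mathrm{TSI}+1/d\le\omega^{\kappa_3}$, using Lemma 3 if the larger index is QSI. Proposition 1 gives (1) with error $m^{-20}$. Proposition 2 then gives (2) with error at most $\delta$.

For the converse, consider the two pairs in a triplet or quadruplet comparison. Suppose both satisfy the error bound in (1), and their values of $T$ differ by more than $\delta$. Their squared $X$-distances then differ by more than $2\delta\sqrt d$, so they are ordered identically in $X$ and $Y$. By (1) and Lemma 2(d), these conditions fail with probability at most $C(\delta+d^{-1/40})$. ∎

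## C Failure Modes at Large Width

Constants $C$ in this appendix are absolute.

### C.1 No Affine Decoder: Theorem 2(a)

We use the following standard fact. If independent symmetric Euclidean vectors $Z_i$ satisfy $\mathbb P(|\sum Z_i|>r)\le1/100$, then

$$\sum_i\mathbb E\min(|Z_i|^2,r^2)\le3r^2. \tag{16}$$

Indeed, Lévy's inequality gives $\mathbb P(\max|Z_i|>r)\le1/50$, so $\sum\mathbb P(|Z_i|>r)\le1$. By symmetry, $S=\sum Z_i1_{|Z_i|\le r}$ satisfies $\mathbb P(|S|>r)\le1/50$. Since $\mathbb E|S|^4\le3(\mathbb E|S|^2)^2+r^2\mathbb E|S|^2$, the Paley–Zygmund inequality forces $\mathbb E|S|^2\le2r^2$.

**Construction.** Fix a small $\sigma>0$ and a block length $p=\lceil\sigma^{-2}\rceil$. Partition the line into finitely many intervals of equal Gaussian mass, so that replacing $N$ by its conditional mean has mean squared error at most $\sigma^2$.

Quantize the first $n=\lfloor d/p\rfloor$ blocks of $X$ coordinatewise in this way, and set the leftover coordinates to zero. The result $\hat X$ satisfies $\mathbb E|X-\hat X|^2\le2\sigma^2d$ for large $d$.

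Each block has $M$ equally likely cells, where $M$ depends only on $\sigma$. Let $\xi_i\in\mathbb R^M$ be the indicator vector of the cell of block $i$, and let $\xi=(\xi_1,\dots,\xi_n)$. The quantized block is $W\xi_i$, where $W$ is the matrix of cell means. It satisfies $WW^\top=\lambda I_p$ for some $\lambda>0$.

Let $P^\perp=I-W^\top W/\lambda$, an orthogonal projection, applied blockwise. Since $\mathbb E\xi_i\xi_i^\top=I/M$ and $\mathbb EW\xi_i=0$, the vectors $W\xi_i$ and $P^\perp\xi_i$ are uncorrelated.

Independently, let $s\in\mathbb R^{nM}$ have independent symmetric coordinates, of magnitude $\sqrt d$ with probability $\sigma/n$ and zero otherwise. Let the label $I$ be independent and uniform on $\{1,\dots,m\}$, where $m=\lceil1/\sigma\rceil$. Choose $u_1,\dots,u_m\in\mathbb R^m$ with pairwise inner products $-1$. Define

$$Y=\big(\sqrt\lambda\,(\xi+s),\ \ \sqrt\lambda\,u_I\otimes P^\perp\xi,\ \ h\,e_I\big).$$

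The first two components are bounded, so $h\ge0$ can be chosen to make $|Y|^2=H+|X|^2$ for a constant $H$. The width is at most $Kd$, with $K$ depending only on $\sigma$.

**Ordinal agreement.** With probability $1-O(\sigma)-M\sigma^2/n$, two independent copies have $I\ne I'$ and $\langle\xi,s'\rangle=\langle s,\xi'\rangle=\langle s,s'\rangle=0$. On this event,

$$\langle Y,Y'\rangle=\lambda\langle\xi,\xi'\rangle-\lambda\langle P^\perp\xi,P^\perp\xi'\rangle=\langle\hat X,\hat X'\rangle.$$

Also $\mathbb E(\langle\hat X,\hat X'\rangle-\langle X,X'\rangle)^2\le C\sigma^2d$. For large $d$, (1) therefore holds with $\delta=O(\sqrt\sigma)$. By the converse in Theorem 1, both indices exceed $1-\varepsilon$ if $\sigma$ is small and $d$ is large.

**No decoder.** Suppose $|LY+v-X|\le\delta_0\sqrt d$ with probability at least $1-\delta_0$. For small $\sigma$, we can fix a label such that $|LY+v-\hat X|\le2\delta_0\sqrt d$ with conditional probability at least $1-2\delta_0$.

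Let $\Pi$ project away the one direction multiplying $h$. Then

$$\Pi(LY+v-\hat X)=\Pi v+\sum_js_jw_j+\sum_{i=1}^nS_i,\qquad S_i=w_{j(i)}+B_iP^\perp\xi_i-\Pi\hat X^{(i)}.$$

Here the vectors $w_j$ and matrices $B_i$ are fixed, $j(i)$ is the active coordinate of $\xi_i$, and $\hat X^{(i)}$ is the $i$-th quantized block embedded in $\mathbb R^d$. All summands are independent.

Subtract an independent copy and apply (16) with $r=4\delta_0\sqrt d$. Call $w_j$ *long* if $|w_j|>1$. Each long vector contributes at least $\sigma r^2/n$, so there are at most $3n/\sigma$ of them. Hence some block $i$ has at most $C/\sigma$ long vectors and satisfies

$$\mathbb E\min(|S_i-S_i'|^2,r^2)\le C\delta_0^2p.$$

Each pair of cells has probability $M^{-2}$, and $r\to\infty$. The truncation is thus inactive for large $d$, which gives $\operatorname{tr}\operatorname{Cov}S_i\le C\delta_0^2p$.

Now also project away the long vectors of this block. The first term of $S_i$ then has norm at most $1$. The other two remain uncorrelated. The last has total variance at least $(1-\sigma^2)(p-C/\sigma-1)\ge p/2$. Therefore $\sqrt{p/2}-1\le C\delta_0\sqrt p$, which is false for a small absolute $\delta_0$. ∎

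### C.2 Polynomial Dependence on Width: Theorem 2(b)

For every large even $K$ there is a 3-regular graph on $K$ vertices whose Laplacian $\Lambda$ has spectral gap at least an absolute constant $\lambda_0>0$ (Hoory et al., 2006). Put

$$\Gamma=\mathbf 1\mathbf 1^\top+K(2\Lambda/\lambda_0-I).$$

Then $\Gamma\mathbf 1=0$, and the remaining eigenvalues lie in $[K,CK]$. The diagonal is constant, and $\Gamma_{ij}=1$ for distinct nonadjacent vertices. Choose $v_1,\dots,v_K\in\mathbb R^K$ with Gram matrix $\Gamma$, so that $\sum v_i=0$. Let $Y=v_I\otimes X$ for an independent uniform label $I$.

With probability $1-4/K$, the squared distance $|Y-Y'|^2$ equals $|X-X'|^2$ plus a fixed constant. Both indices are therefore at least $1-8/K$.

Suppose (1) and (2) hold with $\delta=\delta_0$. If $a^2>2$, then (1) confines $|X-X'|^2$ to an interval of length $2\delta_0\sqrt d$ with probability at least $1/2$. This contradicts Lemma 2(d), so $a^2\le2$.

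Write $aU(v_i\otimes x)=U_ix$ and $f_i=\operatorname{tr}(U_i)/d$. Then $f_i=\langle w,v_i\rangle$ for some $w$ with $|w|\le a$. Hence

$$\sum_if_i=0,\qquad\sum_if_i^2\le CK. \tag{17}$$

By (2), all but at most $100\delta_0K$ labels satisfy $|(U_i-I)X+v|\le\delta_0\sqrt d$ with probability at least $0.99$. For these labels, symmetry of $X$ gives $|(U_i-I)X|\le\delta_0\sqrt d$ with probability at least $0.98$.

Since $\mathbb E|BX|^2=\|B\|_F^2$ and $\mathbb E|BX|^4\le3\|B\|_F^4$ for every matrix $B$, the Paley–Zygmund inequality yields $\|U_i-I\|_F^2\le2\delta_0^2d$. Thus $f_i\ge1/2$ for these labels.

The remaining values of $f_i$ must sum to at most $-K/4$. By Cauchy–Schwarz, $\sum f_i^2\ge K/(1600\delta_0)$. This contradicts (17) for a small absolute $\delta_0$. ∎
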